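# Optimistic Proximal Policy Optimization Learns Adversarial Kernel MDPs at the Regression Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic variants of proximal policy optimization (PPO) are known to solve adversarial linear Markov decision processes (MDPs), but their guarantees degrade with the dimension of the features. We study kernel MDPs with finitely many actions, where this dimension may be infinite. For every bounded kernel, we show that the minimax regret over $K$ episodes is $\sqrt{d_KK}$, up to a factor $K^{o(1)}$ and a polynomial in the horizon, the number of actions and the norm bound. Here $d_K\le\lceil\sqrt K\rceil$ is the dimension that balances bias and variance in supervised regression with that kernel. In particular, regret $K^{3/4+o(1)}$ is attainable with no assumption on eigenvalues or information gain. The upper bound is achieved by a polynomial-time variant of PPO against an adaptive adversary. It covers both arbitrary rewards with full-information feedback and kernel rewards with bandit feedback. The lower bound holds even for a fixed, known reward.

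## 1 Introduction

PPO (Schulman et al., 2017) is often run with function approximators that have more parameters than the learner has samples. Its theory has developed in the opposite regime. Cai et al. (2020) analyzed an optimistic variant in linear mixture MDPs. Zhong and Zhang (2023) treated $d$-dimensional linear MDPs with arbitrary adversarial rewards, and conjectured that their result extends to kernel and neural function approximation. In finite dimension, $\mathrm{poly}(d,H)\sqrt K$ regret has since been obtained with full information (Sherman et al., 2024; Cassel and Rosenberg, 2024) and with bandit feedback (Liu et al., 2026; Kulkarni et al., 2026; Levy et al., 2026).

The usual route to kernels replaces $d$ by the information gain, and it suffers from the curse of dimensionality. For the Matérn-$\nu$ kernel in $D$ input dimensions, the resulting benchmark is $K^{(\nu+D)/(2\nu+D)}$, which approaches $K$ as $D$ grows. For a general bounded kernel the benchmark is vacuous. Supervised kernel regression has no such difficulty, since its error from $K$ samples is always $O(K^{-1/4})$.

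We show that the regression rate survives exploration, long horizons, bandit feedback and an adaptive adversary.

| | Features | Rewards and feedback | Regret |
|---|---|---|---|
| Zhong and Zhang (2023) | dimension $d$ | adversarial, full information | $\tilde O(d^{3/4}H^2K^{3/4})$ |
| Cassel and Rosenberg (2024) | dimension $d$ | adversarial, full information | $\tilde O(\mathrm{poly}(d,H)\sqrt K)$ |
| Liu et al.; Kulkarni et al.; Levy et al. (2026) | dimension $d$ | adversarial, bandit | $\tilde O(\mathrm{poly}(d,H)\sqrt K)$ |
| Yang et al. (2020) | kernel | fixed | sublinear under fast eigenvalue decay |
| Theorem 3.1 | any bounded kernel | adaptive adversary, either feedback | $\sqrt{d_KK}\,K^{o(1)}$ |
| Theorem 3.2 | any bounded kernel | fixed and known | $\Omega(\sqrt{d_KK})$ |

*Table 1. Comparison with related work. The last two rows show only the dependence on $K$ and on the kernel.*

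Our contributions are as follows.

- We propose K-OPPO, an optimistic variant of PPO that accesses the features only through the kernel and runs in polynomial time.
- We prove that its regret is $\sqrt{d_KK}\,K^{o(1)}$. For Matérn kernels the exponent of $K$ is $(2\nu+3D)/(4\nu+4D)$, which is below $3/4$ in every dimension. To our knowledge, no sublinear regret was previously known for adversarial MDPs with a general bounded kernel.
- We prove a matching lower bound for each kernel separately.

### 1.1 Challenges and Our Novelties

**Challenge 1: The Elliptical Bonus Is Too Large.** The bonus $\phi^\top\Lambda^{-1}\phi$ bounds the ridge bias at every state. Its average is the effective dimension, and this factor separates the information-gain rate from the regression rate.

**Novelty 1: A Bonus Fitted to a Reference Sample.** The bias only needs to be controlled on average under the comparator. Given samples from a distribution that dominates all policies, a greedy procedure finds a bonus $\phi^\top M\phi$ that does this, with $\operatorname{tr}(M\Lambda)=O(\log K)$.

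**Challenge 2: Obtaining the Reference Sample.** The dominating distribution must be found in about $\sqrt{d_KK}$ episodes. Novelty of a feature is a poor guide, because every state may have a component orthogonal to all past data.

**Novelty 2: Random Actions Create Low Rank.** The operator that predicts the next feature is Hilbert–Schmidt, whatever the kernel. A product of $j$ such operators is therefore extremely close to one of rank $K^{O(1/j)}$. We learn these few predictive directions by reduced-rank regression and explore only along them.

**Challenge 3: Adaptive Rewards.** Zhong and Zhang (2023) control their critic by covering the class of value functions. Here that class is far too large, and the adversary can correlate its rewards with any estimation error it has seen.

**Novelty 3: Rewards First, Covariances Afterwards.** We average returns over one block of episodes and invert the covariance using the next block. Rejection sampling makes the second block independent of everything the adversary knew during the first. The estimate is unbiased up to the ridge term, and no value class has to be covered.

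### 1.2 Related Works

**Policy Optimization Algorithms.** We take from Zhong and Zhang (2023) the idea of evaluating the average reward of an earlier batch and paying for the lag through the smoothness of adjacent policies. Grouping features by how often they occur, with longer delays for rarer groups, is due to Kulkarni et al. (2026); see also Levy et al. (2026). Our covariance inversion is a preconditioned form of matrix geometric resampling (Neu and Olkhovskaya, 2020). The way the bonus enters the values combines devices of Luo et al. (2021), Cassel and Rosenberg (2024) and Moulin et al. (2025).

**RL with Kernel Function Approximation.** Yang et al. (2020) and Vakili and Olkhovskaya (2023) give bounds based on information gain, and Hu and Simchi-Levi (2026) study minimax regret for Sobolev kernels. Long et al. (2021) avoid the curse of dimensionality by assuming well-covering data. For contextual bandits, the dimension-free rate $K^{3/4}$ is known (Abe et al., 2003; Foster and Rakhlin, 2020), and Neu et al. (2024) treat adversarial kernel losses under eigenvalue decay.

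**Exploration with Policy Covers.** The work closest to our exploration phase is Golowich et al. (2024), who learn $\ell_1$-bounded linear MDPs with fixed rewards in polynomial time. Like them and Mhammedi et al. (2023), we plan by policy search by dynamic programming (Bagnell et al., 2003) and analyze truncated occupancy measures. Our reweighting and bonus procedures are relatives of spectral outlier removal (Dunagan and Vempala, 2004; Goel et al., 2024). Our intrinsic reward is a sensitivity in the sense of Langberg and Schulman (2010).

## 2 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$, $y_+=\max\{y,0\}$ and $\|u\|_\Lambda^2=\langle u,\Lambda u\rangle$. The $i$-th singular value is $\sigma_i$, a rank-one operator is $uv^\top$, and $\hat{\mathbb E}$ is a sample average. All functions are measurable.

Fix $K\ge2$ and $\delta\in(0,1)$, and let $\iota=c_0\log^2(AHK/\delta)$ for a large absolute constant $c_0$. Constants in $O(\cdot)$ are absolute and do not depend on $c_0$, so any quantity that is $O(\log^2K)$ is at most $\iota$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $K^{O(1)}e^{-\iota}$. Polynomially many such events hold together with probability at least $1-\delta$.

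**Episodic Adversarial MDPs.** The MDP has a state space $\mathcal S$, a set $\mathcal A$ of $A\ge2$ actions, horizon $H$, a fixed initial state $x_1$ and unknown transitions. Let $(\mathbb P_hV)(x,a)=\mathbb E[V(x_{h+1})\mid x_h=x,a_h=a]$. Policies are Markov unless we call them mixtures. A mixture is played by drawing one of its Markov components at the start of the episode.

**Kernel MDPs.** A known map $\phi$ sends $\mathcal S\times\mathcal A$ into the unit ball of a separable Hilbert space $\mathcal H$. We abbreviate $\phi_h=\phi(x_h,a_h)$.

**Definition 2.1 (Kernel MDP).** The MDP is a kernel MDP with norm bound $R\ge1$ if, for each $h$ and each bounded $V$, there is $w_h(V)\in\mathcal H$ with
$$\mathbb P_hV=\langle\phi,w_h(V)\rangle,\qquad\|w_h(V)\|\le R\|V\|_\infty .$$

We take $w_h(V)$ of minimal norm, so that it is linear in $V$. The definition includes linear MDPs with the usual normalization, for which $R=\sqrt d$. It also follows from the closure assumption of Yang et al. (2020).

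**Interaction Process and Learning Objective.** Before episode $k$, an adversary who sees the entire past, including the learner's past random choices, selects rewards
$$r_h^k=\tilde r_h^k+\langle\phi,\theta_h^k\rangle,\qquad\|\theta_h^k\|\le R .$$
Both summands and their sum take values in $[0,1]$, and $\tilde r_h^k$ is otherwise arbitrary. The learner plays $\pi^k$, observes its trajectory and the rewards on it, and is then shown the functions $\tilde r_h^k$.

The case $\theta=0$ is the full-information model of Zhong and Zhang (2023). The case $\tilde r=0$ is bandit feedback. With $V^{\pi,k}=\mathbb E_\pi\sum_hr_h^k(x_h,a_h)$, the objective is
$$\mathrm{Regret}(K)=\sup_\pi\sum_{k=1}^K\big(V^{\pi,k}-V^{\pi^k,k}\big).$$

**Definition 2.2 (Critical dimension).** For a subset $\Phi$ of the unit ball, $d_K(\Phi)$ is the least integer $d\ge1$ such that some subspace of dimension at most $d$ lies within distance $d/\sqrt K$ of every point of $\Phi$. We write $d_K$ when $\Phi$ is the range of $\phi$.

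The zero subspace shows that $d_K\le\lceil\sqrt K\rceil$. From now on $d$ is a known integer with $d_K\le d\le K$. The subspace itself need not be known. Put
$$\gamma=\sqrt{d/K},\qquad d_\lambda=\frac{d^2}{K\lambda}\quad\text{for }0<\lambda\le\gamma^2 .$$

Call a random vector in a unit ball *thin* if it always lies within $d/\sqrt K$ of a fixed subspace of dimension at most $d$. Let $\phi$ be thin, let $0\le\omega\le1$, and let $\Sigma=\mathbb E[\omega\phi\phi^\top]$. The eigenvalues of $\Sigma$ after the $d$-th sum to at most $d^2/K$. Hence
$$\operatorname{tr}\big(\Sigma(\Sigma+\lambda I)^{-1}\big)\le d+d_\lambda\le2d_\lambda.\tag{2.1}$$

**Definition 2.3 (Cover).** A mixture $\rho$ is a $(C,\gamma)$-cover if, for all policies $\pi$, steps $h$ and functions $f:\mathcal S\times\mathcal A\to[0,1]$,
$$\mathbb E_\pi\big[\max_af(x_h,a)\big]\le C\,\mathbb E_\rho[f(x_h,a_h)]+\gamma .$$

## 3 Algorithm

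K-OPPO uses the set of scales $\mathcal P=\{1,\frac12,\frac14,\dots\}\cap[\gamma,1]$ and the parameters
$$\lambda=\gamma^2,\quad J=\lceil2\log_2K\rceil,\quad n_p=\Big\lceil\frac{\iota^3d}{p}\Big\rceil,\quad B_p=Jn_p,$$
$$B=\Big\lceil\frac{\iota^5d}{\gamma}\Big\rceil,\quad\bar Q=2\iota RH,\quad\alpha=\frac1{4H\bar QB}.$$

It calls two procedures that are given in the appendix. Cover (§C) returns a cover. Reweight (§B) returns a weight function $\omega$ and an estimate $\Lambda$ of the weighted covariance. The weight equals one except on a fraction $p$ of the data, and it makes the covariance estimable from about $d/p$ samples.

> **Algorithm 1: K-OPPO**
>
> 1. Compute $\rho$ with Cover. Play $\rho$ for $B$ episodes, and keep the features at each step $h$ as the *reference sample* of that step.
> 2. Split the remaining episodes into batches of length $B$. Play the uniform policy in batch 1.
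> 3. For each batch $i\ge2$:
>    - For all $h\in[H]$ and $p\in\mathcal P$, run Reweight on the thinned features of batch $i-1$, with $W=1$ and $\varepsilon=\gamma$. Call the result $(\omega_{h,p},\Lambda_{h,p})$.
>    - Compute $M_{h,p}$ by (3.2) and the bonus $\Gamma_h$ by (3.3).
>    - In each episode $k$, play $\pi^k$, form $\hat Q^k$ by (3.6), and update $\pi_h^{k+1}(\cdot\mid x)\propto\pi_h^k(\cdot\mid x)\exp(\alpha\hat Q_h^k(x,\cdot))$.

**Policy Improvement.** The update is the closed form of the KL-regularized PPO step. We will have $|\hat Q^k_h|\le\bar Q$, so
$$\big|\log\pi_h^{k}(a\mid x)-\log\pi_h^{k'}(a\mid x)\big|\le\frac{|k-k'|}{2HB}.\tag{3.1}$$

**Multi-batched Sampling.** For batch $i$, let $\pi^\circ$ be the first policy of batch $i-1$. For each episode $k$ in batch $i-1$ or $i$, the *thinned feature* $Z_h^k$ equals $\phi(x_h^k,a_h^k)$ with probability
$$\frac13\prod_{h'\le h}\frac{\pi^\circ_{h'}(a_{h'}^k\mid x_{h'}^k)}{\pi^k_{h'}(a_{h'}^k\mid x_{h'}^k)},$$
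and equals $0$ otherwise. This probability is at most one by (3.1). Fresh coins are used for each $i$, $h$ and $k$.

Given everything before episode $k$, the vector $Z_h^k$ has a fixed law: it is $\phi_h$ under $\pi^\circ$ with probability $1/3$, and $0$ otherwise. So, for each $h$ and conditionally on $\pi^\circ$, the thinned features are i.i.d., and each is independent of the history preceding it.

**Bonus.** Let $\Lambda=\Lambda_{h,p}$, and let $\hat{\mathbb E}$ average over the reference sample of step $h$. Start from $M=0$ and repeat the following step while it is possible:
$$\text{find }v\text{ with }\|v\|_\Lambda=1\text{ and }\hat{\mathbb E}\frac{\langle v,\phi\rangle^2}{1+\|\phi\|_M^2}>4,\qquad\text{then set }M\leftarrow M+\lambda vv^\top.\tag{3.2}$$
The result is $M_{h,p}$.

The *scale* $p(\phi)$ of a feature is the largest $p\in\mathcal P$ with $\omega_{h,p}(\phi)=1$. If there is none, set $\Gamma_h=1$. Otherwise set
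$$\Gamma_h=\min\Big\{1,\ \iota RH\gamma\Big(\frac1{p(\phi)}+\|\phi\|^2_{M_{h,p(\phi)}}\Big)\Big\}.\tag{3.3}$$
We write $\Gamma_h^k$ for the bonus in force in episode $k$, and $\bar\Gamma_h^k(x)=\langle\Gamma_h^k(x,\cdot),\pi_h^k(\cdot\mid x)\rangle$.

**Policy Evaluation.** The critic estimates the optimistic values defined by $V_{H+1}^k=0$, $V_h^k=\langle Q_h^k,\pi_h^k\rangle_{\mathcal A}$ and
$$Q_h^k=\bar\Gamma_h^k+\Gamma_h^k\,\big(3(H-h)+2\big)+(1-\Gamma_h^k)\,(r_h^k+\mathbb P_hV_{h+1}^k).\tag{3.4}$$
By induction, $0\le Q_h^k\le3(H-h+1)$. We can write $Q_h^k=N_h^k+(1-\Gamma_h^k)\langle\phi,w_h^k\rangle$, where
$$N_h^k=\bar\Gamma_h^k+\Gamma_h^k(3(H-h)+2)+(1-\Gamma_h^k)\tilde r_h^k,\qquad w_h^k=\theta_h^k+w_h(V_{h+1}^k).$$
The function $N_h^k$ is known after episode $k$. The vector $w_h^k$ is unknown, and it satisfies $\|w_h^k\|\le3RH$ and $\langle\phi,w_h^k\rangle\in[0,3H]$.

Along the trajectory of episode $k$, compute the returns
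$$Y_H^k=\langle\phi_H,\theta_H^k\rangle,\qquad Y_h^k=\langle\phi_h,\theta_h^k\rangle+N_{h+1}^k+(1-\Gamma_{h+1}^k)Y_{h+1}^k .$$
These are observable and lie in $[0,3H]$. Given the past, the rewards $r^k$ and the trajectory up to step $h$, the mean of $Y_h^k$ is $\langle\phi_h,w_h^k\rangle$.

Fix $h$ and $p$, and drop these indices from $\omega$ and $\Lambda$. Cut the batch into consecutive blocks $I_1,I_2,\dots$ of length $B_p$. Let $\hat g$ be the average of $\omega(Z_h^k)Z_h^kY_h^k$ over $I_t$. Cut $I_{t+1}$ into $J$ pieces of length $n_p$, and let $\hat G_m$ be $\lambda I$ plus the average of $\omega(Z)ZZ^\top$ over the $m$-th piece. Iterate
$$\hat w^{(0)}=0,\qquad\hat w^{(m)}=\hat w^{(m-1)}+\Lambda^{-1}\big(\hat g-\hat G_m\hat w^{(m-1)}\big).\tag{3.5}$$
Let $\hat q_{h,p,t}(\phi)$ be $\langle\phi,\hat w^{(J)}\rangle$ clipped to $[-\iota RH,\iota RH]$. If $\phi=\phi(x,a)$ has scale $p$ and $k$ lies in block $I_t$ of that scale, set
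$$\hat Q_h^k(x,a)=N_h^k(x,a)+\big(1-\Gamma_h^k(x,a)\big)\,\hat q_{h,p,t-2}(\phi).\tag{3.6}$$
The last term is omitted if $t\le2$ or if $\phi$ has no scale.

**Theorem 3.1 (Regret).** There is an absolute constant $c$ with the following property. For every kernel MDP, every adaptive adversary and every integer $j\ge1$ (a parameter of Cover), Algorithm 1 satisfies
$$\mathrm{Regret}(K)\le\big(A^jK^{1/j}RH\iota\big)^c\sqrt{dK}$$
with probability at least $1-\delta$. Taking $d=d_K$ and $j=\lceil\sqrt{\log K/\log A}\,\rceil$ gives
$$\mathrm{Regret}(K)\le(ARH\iota)^c\,e^{2c\sqrt{\log A\log K}}\sqrt{d_KK}.$$

**Theorem 3.2 (Lower bound).** Let $H\ge3$, and let $\Phi$ be any subset of a Hilbert unit ball with $d_K(\Phi)\ge2$. Let $e_0,e_1$ be two new orthonormal directions. For every algorithm there is a kernel MDP with $A=R=2$, a fixed known reward, and features in $\{e_1\}\cup\frac1{\sqrt2}\big(e_0+(\Phi\cup\{0\})\big)$, on which
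$$\mathbb E[\mathrm{Regret}(K)]\ge\frac{H-2}{48}\sqrt{(d_K(\Phi)-1)K}.$$

The feature set in Theorem 3.2 has critical dimension at most $d_K(\Phi)+2$, so the two theorems match. We prove them in §4 and §A.4.

**Remark 3.3 (Examples).** Suppose the best $n$-dimensional subspace approximates the features with uniform error of order $n^{-s}$. Then $d_K\asymp K^{1/(2+2s)}$, and the optimal exponent of $K$ is
$$\frac12+\frac1{4+4s}.$$
Matérn kernels have $s=\nu/D$, and their information-gain exponent is $\frac12+\frac1{2+4s}$. For an arbitrary bounded kernel, including a neural tangent kernel in any input dimension, the choice $d=\lceil\sqrt K\rceil$ gives regret $K^{3/4+o(1)}$. Infinitely many orthonormal features show that $3/4$ cannot be improved.

**Remark 3.4 (Computation).** Every operator in the algorithm is a multiple of the identity plus an operator on the span of the observed features. The algorithm therefore needs only $\mathrm{poly}(K,H,A)$ kernel and reward evaluations, arithmetic operations, eigendecompositions and linear programs of polynomial size.

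**Remark 3.5 (Optimality of Results).** The theorems determine the exponent of $K$. The constant $c$ is large and we have not optimized it, so the bound does not improve on the finite-dimensional results in Table 1. For constant $H$ the factor $K^{o(1)}$ can be replaced by logarithms, because the uniform policy is an $(A^H,\gamma)$-cover; see (4.2). We assume finitely many actions and a fixed initial state, so we do not settle the open problem of Vakili (2024) as it is posed.

## 4 Proof of Theorem 3.1

Let $\Xi=A^jK^{1/j}RH\iota$. Regret never exceeds $HK$. We may therefore assume that $A$, $H$, $R$ and every episode count of the form $\Xi^{O(1)}\sqrt{dK}$ below are at most $K$. We start with the guarantees of the two procedures.

**Lemma 4.1 (Cover).** Cover uses $K_0\le\Xi^{O(1)}\sqrt{dK}$ episodes. W.o.p. it returns a $(C,\gamma)$-cover with $C\le\Xi^{O(1)}$.

*Proof.* See §C. ∎

**Lemma 4.2 (Reweight).** Let $\lambda\le\gamma^2$ and $0<\varepsilon\le p\le1$, with $\iota^4d_\lambda/\varepsilon\le K$. Let $(\phi,W)$ be a random pair with $\phi$ thin, $0\le W\le1/\varepsilon$ and $\mathbb EW\le1$. From at most $\iota^4d_\lambda/\varepsilon$ i.i.d. samples, Reweight returns a function $\omega$ from the unit ball to $(0,1]$ and an operator $\Lambda\succeq\lambda I$. With $G=\mathbb E[\omega(\phi)\phi\phi^\top]+\lambda I$, the following hold w.o.p.:

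- (a) $0.9\,G\preceq\Lambda\preceq1.1\,G$;
- (b) $\omega(z)\|z\|_{G^{-1}}^2\le3\iota d_\lambda/p$ for all $\|z\|\le1$;
- (c) $\Pr(\omega(\phi)<1)\le p$;
- (d) $\mathbb E[W\omega(\phi)\phi\phi^\top]\preceq(\iota^2/p)\,G$.

*Proof.* See §B. Part (d) is needed only in §C. ∎

In Algorithm 1 we have $d_\lambda=d$, and we write $G_{h,p}$ for the corresponding operator $G$. Let $\mathcal K$ be the set of episodes in batches $i\ge2$, and define
$$\Delta_h(x)=\max_a\sum_{k\in\mathcal K}\Big(Q_h^k(x,a)-V_h^k(x)-\Gamma_h^k(x,a)-\bar\Gamma_h^k(x)\Big)\le3HK .$$

**Lemma 4.3 (Regret Decomposition).** For every policy $\pi$,
$$\sum_{k\in\mathcal K}\big(V^{\pi,k}-V^{\pi^k,k}\big)\le\sum_h\mathbb E_\pi[\Delta_h(x_h)]+4H\sum_{k\in\mathcal K}\sum_h\mathbb E_{\pi^k}[\Gamma_h^k(x_h,a_h)].$$

*Proof.* Let $\zeta_h^k=Q_h^k-r_h^k-\mathbb P_hV_{h+1}^k$. Since $0\le r_h^k+\mathbb P_hV_{h+1}^k\le3(H-h)+1$, equation (3.4) gives
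$$\bar\Gamma_h^k+\Gamma_h^k\le\zeta_h^k\le\bar\Gamma_h^k+3H\Gamma_h^k .$$
Telescoping along a trajectory shows, for any $\pi$, that
$$V^{\pi,k}-V_1^k(x_1)=\sum_h\mathbb E_\pi\big[Q_h^k(x_h,a_h)-V_h^k(x_h)-\zeta_h^k(x_h,a_h)\big].$$
Apply this to $\pi$ with the lower bound on $\zeta_h^k$, and to $\pi^k$ with the upper bound. Subtract and sum over $k$. ∎

The next lemma says that the bonus is cheap, and that it dominates the ridge bias on average under $\rho$.

**Lemma 4.4 (Bonus).** For any $\Lambda\succeq\lambda I$, procedure (3.2) stops within $\lambda^{-1}\log K$ steps, and $\operatorname{tr}(M\Lambda)\le\log K$. W.o.p. over the reference sample, the following holds simultaneously for all such $\Lambda$ and all $u$ with $\|u\|\le1$ and $\|u\|_\Lambda^2\le2\lambda$:
$$\mathbb E_\rho\big(|\langle u,\phi_h\rangle|-8\gamma\|\phi_h\|_M^2\big)_+\le\iota\gamma .$$

*Proof.* See §A.1. ∎

**Lemma 4.5 (Critic).** Fix a batch, a step $h$, a scale $p$, and complete blocks $I_t,I_{t+1}$. Let $\bar w$ be the average of $w_h^k$ over $I_t$. Condition on a history before $I_t$ in which Lemma 4.2(a) and (b) hold. Then every feature $\phi$ with $\omega_{h,p}(\phi)=1$ satisfies
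$$\Big|\mathbb E\Big[\hat q_{h,p,t}(\phi)-\big\langle\phi,(I-\lambda G_{h,p}^{-1})\bar w\big\rangle\Big]\Big|\le\bar Q/K .$$

*Proof.* See §A.2. ∎

For $k\in\mathcal K$, let $\bar w$ be the average of $w_h^{k'}$ over the block of scale $p$ that contains $k$. Define
$$u=\frac{\lambda G_{h,p}^{-1}\bar w}{3RH},\qquad f_{h,p}^k=\big(|\langle u,\phi\rangle|-8\gamma\|\phi\|^2_{M_{h,p}}\big)_+ .\tag{4.1}$$
Then $\|u\|\le1$, and $\|u\|_{\Lambda_{h,p}}^2\le1.1\lambda$ by Lemma 4.2(a). So $f_{h,p}^k$ takes values in $[0,1]$, and Lemma 4.4 gives $\mathbb E_\rho f_{h,p}^k\le\iota\gamma$.

**Lemma 4.6 (Policy Optimization Error).** For each fixed $(h,x)$, w.o.p.,
$$\Delta_h(x)\le\iota^{O(1)}RH(H+A)\sqrt{dK}+O(RH)\sum_{k\in\mathcal K}\sum_{p\in\mathcal P}\max_af_{h,p}^k(x,a).$$

*Proof.* See §A.3. ∎

We now bound the two terms of Lemma 4.3.

For the first term, condition on $\rho$, and let $\mathcal X_h$ be the random set of states at which the bound of Lemma 4.6 fails. By Fubini's theorem and Markov's inequality, $\Pr_\rho(x_h\in\mathcal X_h)\le1/K$ w.o.p. Apply Definition 2.3 to the indicator of $\mathcal X_h$ and to each $f_{h,p}^k$. Since $\gamma K=\sqrt{dK}$, we obtain, simultaneously for all $\pi$,
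$$\mathbb E_\pi[\Delta_h(x_h)]\le\iota^{O(1)}RH(H+A+C)\sqrt{dK}.$$
In particular, the comparator may depend on the whole interaction.

For the second term, (3.1) shows that the law of $\phi_h$ under $\pi^k$ is at most $9$ times the law of the thinned feature $Z$. By Lemma 4.2(c), $Z$ has scale $p$ with probability at most $2p$, and has no scale with probability at most $2\gamma$. Moreover,
$$\mathbb E\big[\mathbf 1\{p(Z)=p\}\|Z\|^2_{M_{h,p}}\big]\le\operatorname{tr}(M_{h,p}G_{h,p})=O(\log K).$$
Summing over the $O(\log K)$ scales in (3.3) gives $\mathbb E_{\pi^k}\Gamma_h^k\le\iota^2RH\gamma$.

The episodes outside $\mathcal K$ cost at most $H(K_0+2B)$. Therefore
$$\mathrm{Regret}(K)\le HK_0+\iota^{O(1)}RH^2(H+A+C)\sqrt{dK}.\tag{4.2}$$
Lemma 4.1 completes the proof of Theorem 3.1. ∎

## 5 Conclusion

With finitely many actions, the exponent of the minimax regret in a kernel MDP is set by the regression problem for that kernel. An optimistic variant of PPO attains it in polynomial time, even against an adaptive adversary with bandit feedback. It remains open whether the factor $K^{o(1)}$ can be replaced by logarithms while keeping a polynomial dependence on $H$. The optimal dependence on $A$, $R$ and $H$ is also open.

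## References

- Abe, Biermann, Long (2003). Reinforcement learning with immediate rewards and linear hypotheses. *Algorithmica*.
- Bagnell, Kakade, Ng, Schneider (2003). Policy search by dynamic programming. *NeurIPS*.
- Cai, Yang, Jin, Wang (2020). Provably efficient exploration in policy optimization. arXiv:1912.05830.
- Cassel, Rosenberg (2024). Warm-up free policy optimization: Improved regret in linear Markov decision processes. arXiv:2407.03065.
- Dunagan, Vempala (2004). Optimal outlier removal in high-dimensional spaces. *JCSS*.
- Foster, Rakhlin (2020). Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*.
- Goel, Shetty, Stavropoulos, Vasilyan (2024). Tolerant algorithms for learning with arbitrary covariate shift. *NeurIPS*.
- Golowich, Moitra, Rohatgi (2024). Exploring and learning in sparse linear MDPs without computationally intractable oracles. arXiv:2309.09457.
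- Hu, Simchi-Levi (2026). Minimax regret for Sobolev kernel-based reinforcement learning. arXiv:2610.34045.
- Kulkarni, Nguyen, Chang, Dai (2026). Introducing feedback delays to non-delayed adversarial MDPs. arXiv:2611.17214.
- Langberg, Schulman (2010). Universal ε-approximators for integrals. *SODA*.
- Levy, Rosenberg, Cohen, Mansour (2026). Improved regret in adversarial MDPs via model-free self-normalized policy optimization. arXiv:2611.36067.
- Liu, Wei, Zhou (2026). A computationally efficient and rate-optimal algorithm for adversarial linear MDPs with (aggregate) bandit feedback. arXiv:2610.30801.
- Long, Han, E (2021). An $L^2$ analysis of reinforcement learning in high dimensions with kernel and neural network approximation. arXiv:2104.07794.
- Luo, Wei, Lee (2021). Policy optimization in adversarial MDPs: Improved exploration via dilated bonuses. arXiv:2107.08346.
- Mhammedi, Block, Foster, Rakhlin (2023). Efficient model-free exploration in low-rank MDPs. *NeurIPS*.
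- Moulin, Neu, Viano (2025). Optimistically optimistic exploration for provably efficient infinite-horizon reinforcement and imitation learning. *COLT*.
- Neu, Olkhovskaya (2020). Efficient and robust algorithms for adversarial linear contextual bandits. *COLT*.
- Neu, Olkhovskaya, Vakili (2024). Adversarial contextual bandits go kernelized. *ALT*.
- Schulman, Wolski, Dhariwal, Radford, Klimov (2017). Proximal policy optimization algorithms. arXiv:1707.06347.
- Sherman, Cohen, Koren, Mansour (2024). Rate-optimal policy optimization for linear Markov decision processes. arXiv:2308.14642.
- Tropp (2015). An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*.
- Vakili (2024). Open problem: Order optimal regret bounds for kernel-based reinforcement learning. arXiv:2406.15250.
- Vakili, Olkhovskaya (2023). Kernelized reinforcement learning with order optimal regret bounds. arXiv:2306.07745.
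- Yang, Jin, Wang, Wang, Jordan (2020). On function approximation in reinforcement learning: Optimism in the face of large state spaces. arXiv:2011.04622.
- Zhong, Zhang (2023). A theoretical analysis of optimistic proximal policy optimization in linear Markov decision processes. arXiv:2305.08841.

## A Missing Proofs of Main Theorems

### A.1 Proof of Lemma 4.4

**Termination.** In each step of (3.2) we have $\lambda\langle v,\phi\rangle^2\le1$. Since $\log(1+y)\ge y/2$ on $[0,1]$, the quantity $\hat{\mathbb E}\log(1+\|\phi\|_M^2)$ grows by at least $2\lambda$. After $n$ steps,
$$2\lambda n\le\log(1+n)\le\log(1/\lambda)+\lambda n .$$
Hence $\operatorname{tr}(M\Lambda)=\lambda n\le\log K$.

**The bound on the sample.** Put $F_b(\phi)=(|\langle u,\phi\rangle|-b\gamma\|\phi\|_M^2)_+$. We have
$$|\langle u,\phi\rangle|\le\gamma(1+\|\phi\|_M^2)+\frac{\langle u,\phi\rangle^2}{4\gamma(1+\|\phi\|_M^2)} .$$
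The stopping rule therefore gives $\hat{\mathbb E}F_1\le\gamma+\|u\|_\Lambda^2/\gamma\le3\gamma$.

**Reduction to dimension $2d$.** The residual of $\phi_h$ off the subspace of Definition 2.2 has squared norm at most $d\lambda$. Add to that subspace the top $d$ eigenvectors of the second moment of the residual under $\rho$. This gives a subspace $U$ of dimension at most $2d$ that does not depend on the sample.

Write $\phi=\phi_U+\phi_\perp$. Then $\|\phi_\perp\|^2\le d\lambda$ and $\mathbb E_\rho\phi_\perp\phi_\perp^\top\preceq\lambda I$. By Lemma D.1, $\hat{\mathbb E}\phi_\perp\phi_\perp^\top\preceq2\lambda I$ w.o.p. Since $\lambda\operatorname{tr}M\le\log K$, the function
$$\eta=|\langle u,\phi_\perp\rangle|+8\gamma\|\phi_\perp\|_M^2$$
has mean $O(\gamma\log K)$ under both $\mathbb E_\rho$ and $\hat{\mathbb E}$. The inequality $\|y+z\|_M^2\le2\|y\|_M^2+2\|z\|_M^2$ gives
$$F_8(\phi)\le F_4(\phi_U)+\eta,\qquad F_2(\phi_U)\le F_1(\phi)+\eta .$$

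**Reduction to $O(d\log K)$ parameters.** A Gaussian projection with $O(\log K)$ rows preserves a given squared norm within a factor $1\pm\frac13$, except with probability $\gamma/10$. By Markov's inequality and rescaling, there is a matrix $S$ on $U$ with $O(\log K)$ rows and norm $K^{O(1)}$ such that
$$\gamma\|\phi_U\|_M^2\le\|S\phi_U\|^2\le2\gamma\|\phi_U\|_M^2$$
outside a set of mass at most $\gamma$ under each of the two measures. Outside that set, the function $F=(|\langle u,\phi_U\rangle|-2\|S\phi_U\|^2)_+$ satisfies $F_4(\phi_U)\le F\le F_2(\phi_U)$.

Functions of this form take values in $[0,1]$. They are $K^{O(1)}$-Lipschitz in $O(d\log K)$ parameters of size $K^{O(1)}$, so they have a uniform $\gamma$-net of log-cardinality at most $d\iota$. Lemma D.2 and a union bound give $\mathbb E_\rho F\le2\hat{\mathbb E}F+O(\gamma)$ for all of them, w.o.p.

Combining these inequalities,
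$$\mathbb E_\rho F_8\le2\hat{\mathbb E}F_1+O(\gamma\log K)\le\iota\gamma .$$
Neither of the two probabilistic events depends on $\Lambda$ or $u$. ∎

### A.2 Proof of Lemma 4.5

Drop the indices $h,p$, and let $\Sigma=G-\lambda I$. We use two facts.

1. The vectors $\omega(Z^k)Z^kY^k-\Sigma w^k$, for $k\in I_t$, are martingale differences, because $w^k$ is fixed before episode $k$ is played. Their average is $\hat g-\Sigma\bar w$.
2. The operators $\hat G_1,\dots,\hat G_J$ are i.i.d. with mean $G$. They are independent of the entire history up to the end of $I_t$.

**The mean before clipping.** By the second fact,
$$\mathbb E[\hat w^{(J)}\mid\hat g,\bar w]=\big(I-(I-\Lambda^{-1}G)^J\big)G^{-1}\hat g .$$
The operator $I-\Lambda^{-1}G$ has norm at most $1/2$ with respect to $\|\cdot\|_\Lambda$. Its $J$-th power therefore contributes $O(2^{-J}H/\lambda)=O(H/K)$ to the inner product with $\phi$. By the first fact, $\mathbb E[G^{-1}\hat g]=\mathbb E[(I-\lambda G^{-1})\bar w]$. So the claim holds, with error $O(H/K)$, for the unclipped estimate.

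**Clipping is rarely active.** Let $u_J=\Lambda^{-1}\phi$ and $u_{m-1}=(I-\Lambda^{-1}\hat G_m)u_m$. Unrolling (3.5) gives
$$\langle\phi,\hat w^{(J)}-\bar w\rangle=-\langle\Lambda u_0,\bar w\rangle+\sum_{m=1}^J\Big\langle u_m,\ (\hat g-\Sigma\bar w)-(\hat G_m-G)\bar w-\lambda\bar w\Big\rangle .$$
By Lemma 4.2(a), (b) and Lemma D.1, w.o.p. every $I-\Lambda^{-1}\hat G_m$ has norm at most $1/2$ with respect to $\|\cdot\|_\Lambda$. In that case, with $L=4\iota d/p$,
$$\|u_m\|_\Lambda\le2^{m-J}\|\phi\|_{\Lambda^{-1}}\le2^{m-J}\min\{L,1/\lambda\}^{1/2}.\tag{A.1}$$
It follows that $|\langle\Lambda u_0,\bar w\rangle|=O(RH)$ and $|\langle u_m,\lambda\bar w\rangle|\le2^{m-J}\cdot3RH$.

The vector $u_m$ depends only on $\hat G_{m+1},\dots,\hat G_J$. By the second fact, conditioning on it changes neither the law of the history through $I_t$ nor that of $\hat G_m$. Given $u_m$ satisfying (A.1), the variable $\omega(Z)\langle u_m,Z\rangle$ is bounded by $2^{m-J}L$ and has second moment $O(4^{m-J}L)$. Both $Y^k$ and $\langle Z,\bar w\rangle$ lie in $[0,3H]$, and $n_p\ge\iota L$. Lemma D.2 then bounds each of $\langle u_m,\hat g-\Sigma\bar w\rangle$ and $\langle u_m,(\hat G_m-G)\bar w\rangle$ by $O(2^{m-J}H)$ in absolute value, w.o.p.

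Summing over $m$ shows that $|\langle\phi,\hat w^{(J)}\rangle|=O(RH)\le\iota RH$ w.o.p. On the remaining event, (3.5) gives the deterministic bound $K^{O(\log K)}$. Clipping thus changes the mean by at most $K^{O(\log K)}e^{-\iota}\le1/K$. ∎

### A.3 Proof of Lemma 4.6

Fix an action $a$, let $\phi=\phi(x,a)$, and drop $h$ and the argument $(x,a)$. Let $c^k$ be either the constant sequence $1$ or the sequence $\pi_h^k(a\mid x)$. We claim that, w.o.p.,
$$\Big|\sum_{k\in\mathcal K}c^k(\hat Q^k-Q^k)\Big|\le\sum_{k\in\mathcal K}c^k\Big(\Gamma^k+O(RH)\sum_pf_p^k\Big)+O(\iota\bar QB).\tag{A.2}$$

Batches with $\Gamma=1$ contribute nothing to the left side. Consider a batch with $\Gamma<1$, and let $p=p(\phi)$. Our parameters give
$$\bar QB_p/B\le2RH\gamma/p .\tag{A.3}$$

**Delay.** Whenever $I_{t+2}$ is complete, pair the estimates used during $I_{t+2}$ with the true values $\langle\phi,w^k\rangle$ during $I_t$. Let $c_t$ be the value of $c^k$ at the start of $I_t$, and let $\bar w_t$ be the average of $w^k$ over $I_t$.

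By (3.1), $c^k=c_t(1+O(B_p/B))$ on both blocks, and all $c^k$ in the batch agree within a constant factor. At most $4B_p$ terms are unpaired. So the contribution of the batch equals
$$(1-\Gamma)\sum_tB_pc_t\big(\hat q_{p,t}(\phi)-\langle\phi,\bar w_t\rangle\big),$$
up to an error $O(\bar QB_p/B)\sum_kc^k$, where $k$ ranges over the batch. Write
$$\hat q_{p,t}(\phi)-\langle\phi,\bar w_t\rangle=\xi_t-\langle\phi,\lambda G^{-1}\bar w_t\rangle .$$

**Bias.** By (4.1), every $k\in I_t$ satisfies
$$|\langle\phi,\lambda G^{-1}\bar w_t\rangle|\le3RH\big(8\gamma\|\phi\|_{M_p}^2+f_p^k\big).$$

**Noise.** Let $X_t=(1-\Gamma)B_pc_t\xi_t$, and set $X_t=0$ in batches where the conclusion of Lemma 4.2 fails. The variable $X_t$ is determined by the end of $I_{t+1}$, and $|X_t|\le\bar QB_pc_t$. By Lemma 4.5, its mean given the history before $I_t$ is at most $\bar QB_p/K$ in absolute value.

Across all batches, the terms with odd $t$ therefore form a martingale difference sequence after centering, and so do the terms with even $t$. Apply Lemma D.2(iii) to each sequence with $\beta=1/(\bar QB)$. W.o.p.,
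$$\Big|\sum X_t\Big|\le\sum B_pc_t\cdot\frac{\bar QB_p}{B}+O(\iota\bar QB),$$
where both sums run over all batches.

By (A.3), the three errors amount in episode $k$ to at most
$$c^k\cdot O\Big(RH\gamma\big(1/p+\|\phi\|^2_{M_p}\big)+RHf_p^k\Big).$$
Since $\Gamma^k<1$, the first part is at most $c^k\Gamma^k$ by (3.3). This proves (A.2).

Finally, Lemma D.3 gives
$$\max_a\sum_{k\in\mathcal K}\Big(\hat Q_h^k(x,a)-\langle\hat Q_h^k(x,\cdot),\pi_h^k(\cdot\mid x)\rangle\Big)\le\frac{\log A}\alpha+\alpha K\bar Q^2\le\iota^{O(1)}RH^2\sqrt{dK}.$$
Replace $\hat Q$ by $Q$, using (A.2) with $c^k=1$ for the maximizing action and with $c^k=\pi_h^k(a'\mid x)$ for each action $a'$. The bonus terms cancel those in the definition of $\Delta_h(x)$. The additive terms total $O(A\iota\bar QB)$, and the lemma follows. ∎

### A.4 Proof of Theorem 3.2

Let $m=d_K(\Phi)-1$. Choose $z_1,\dots,z_m\in\Phi$ whose parallelepiped has at least half the supremal volume. Some point of $\Phi$ is farther than $m/\sqrt K$ from the span of any $m-1$ of them. Comparing volumes shows that each $z_i$ is at distance at least $m/(2\sqrt K)$ from the span of the others. The dual basis $v_1,\dots,v_m$ thus satisfies $\|v_i\|\le2\sqrt K/m$.

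Let $\eta=\frac1{16}\sqrt{m/K}$. For $s\in\{\pm1\}^m$, put $\vartheta_s=\eta\sum_is_iv_i$. For uniform $s$ we have $\mathbb E\|\vartheta_s\|^2\le1/64$. So $\|\vartheta_s\|\le1/2$ for all but a fraction $1/16$ of the sign vectors.

The states are a start state, contexts $i\in[m]$, a good state and a bad state. The actions are $0$ and $1$. The features are $\phi(i,a)=(e_0+az_i)/\sqrt2$ at the contexts, $e_1$ at the good state, and $e_0/\sqrt2$ at the other two states. The transitions are as follows.

- Step 1 leads to a uniformly random context.
- Step 2 leads from $(i,a)$ to the good state with probability $\frac12+as_i\eta$, and to the bad state otherwise. From non-context states the probability is $\frac12$.
- In later steps the good state is absorbing, and every other state leads to the bad state.

The reward is the indicator of the good state.

For $|V|\le1$, let $V_+$ and $V_-$ be its values at the good and bad states. The backup at step 2 is represented by
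$$\tfrac{V_++V_-}2\,(\sqrt2e_0+e_1)+\sqrt2\,(V_+-V_-)\,\vartheta_s .$$
This vector has squared norm at most $3$ when $\|\vartheta_s\|\le1/2$. The same bound holds at the other steps, so $R=2$ is valid for these $s$.

Flipping $s_i$ changes the law of the whole interaction by KL divergence at most $(K/m)\cdot16\eta^2=1/16$. By Pinsker's inequality, the total variation distance is below $1/5$. Averaged over $s$, the learner therefore takes the worse action at step 2 with probability at least $2/5$ in each episode.

A wrong action costs $(H-2)\eta$, so regret never exceeds $(H-2)K\eta$. Discarding the sign vectors with $\|\vartheta_s\|>1/2$ leaves one with expected regret at least
$$\big(\tfrac25-\tfrac1{16}\big)(H-2)K\eta\ge\tfrac{H-2}{48}\sqrt{mK}.\qquad∎$$

## B Proof for the Reweighting Procedure

The weights start very small and are doubled wherever this is safe. Let
$$\beta=\iota/p,\quad T_1=\lceil\log_2(1/\lambda)\rceil,\quad T_2=\lceil\log_2d_\lambda\rceil+1,\quad k_l=2^{-l}d_\lambda .$$
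Both $T_1$ and $T_2$ are $O(\log K)$. Each average below uses $\lceil\iota^3d_\lambda/\varepsilon\rceil$ fresh samples, which gives the stated total.

> **Algorithm 2: Reweight**
>
> Set $\omega_0\equiv2^{-T_1}$. For $t=0,1,\dots,T_1$:
>
> 1. Let $\Lambda_t=\hat{\mathbb E}[\omega_t\phi\phi^\top]+\lambda I$. If $t=T_1$, return $(\omega_t,\Lambda_t)$.
> 2. Let $z(\phi)=\sqrt{\omega_t(\phi)}\,\Lambda_t^{-1/2}\phi$ and $\Pi_0=I$.
> 3. For $l=0,\dots,T_2-1$, let $\chi_l(\phi)=\mathbf 1\{\|\Pi_lz\|^2\le\beta k_l\}$ and $\hat S_l=\hat{\mathbb E}[W\chi_l\,\Pi_lzz^\top\Pi_l]$. Let $\Pi_{l+1}$ project onto the eigenvectors of $\hat S_l$ with eigenvalue above $4\beta$.
> 4. Set $\omega_{t+1}=\omega_t\,(1+\chi)$, where $\chi=\prod_l\chi_l$.

*Proof of Lemma 4.2.* Let $G_t=\mathbb E[\omega_t\phi\phi^\top]+\lambda I$. These operators increase with $t$.

**Parts (a) and (b).** We show by induction that $\omega_t(\phi)\|\phi\|_{G_t^{-1}}^2\le3\beta d_\lambda$ on the unit ball. This holds at $t=0$ because $\omega_0\le\lambda$.

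If it holds at $t$, then Lemma D.1 applied to $\sqrt{\omega_t}G_t^{-1/2}\phi$ gives $0.9G_t\preceq\Lambda_t\preceq1.1G_t$ w.o.p. A point whose weight is unchanged keeps the bound, since $G_{t+1}\succeq G_t$. A point whose weight doubles has $\chi_0=1$, so
$$\omega_{t+1}\|\phi\|^2_{G_{t+1}^{-1}}\le2.2\|z\|^2\le3\beta d_\lambda .$$

**Part (c).** W.o.p. $\hat{\mathbb E}W\le2$, so $\operatorname{tr}\hat S_l\le2\beta k_l$ and $\operatorname{rank}\Pi_{l+1}\le k_{l+1}$. The projections are nested, and $\Pi_{T_2}=0$.

Using (2.1) for $l=0$ and the rank bound for $l\ge1$, we get $\mathbb E\|\Pi_lz\|^2\le3k_l$. Hence $\Pr(\chi_l=0)\le3/\beta$. A point ends with weight one unless some $\chi_l$ vanishes in some round. This has probability at most $3T_1T_2/\beta\le p$.

**Part (d).** Let $S_l=\mathbb E[W\chi_l\Pi_lzz^\top\Pi_l]$. The vector $(S_l+\beta I)^{-1/2}\sqrt{W\chi_l}\,\Pi_lz$ has squared norm at most $d_\lambda/\varepsilon$. Lemma D.1 gives $0.9(S_l+\beta I)\preceq\hat S_l+\beta I$ w.o.p. So $\langle v,S_lv\rangle\le5\beta\|v\|^2$ for $v$ in the range of $\Pi_l-\Pi_{l+1}$.

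These $T_2$ ranges decompose the space orthogonally. By the Cauchy–Schwarz inequality, $\mathbb E[W\chi zz^\top]\preceq5\beta T_2I$. Equivalently,
$$\mathbb E[W(\omega_{t+1}-\omega_t)\phi\phi^\top]\preceq5\beta T_2\Lambda_t\preceq6\beta T_2G .$$
Sum over $t$ and add $\mathbb E[W\omega_0\phi\phi^\top]\preceq\lambda I$. The result is at most $\iota\beta G$. ∎

## C Proof for the Policy Cover

Let $\ell=j\lceil4R^2K^{4/j}\rceil$. For a policy or mixture $\pi$, let $\pi^{[g]}$ follow $\pi$ through step $g$ and act uniformly afterwards. In this appendix $\lambda$ is smaller than in Algorithm 1.

### C.1 Random Actions Create Low Rank

**Lemma C.1.** Let $g+j\le H$ and $\chi:\mathcal H\to\{0,1\}$. There is an operator $F$ such that, when the actions after step $g$ are uniform,
$$\mathbb E\big[\chi(\phi_{g+j})\langle u,\phi_{g+j}\rangle\mid x_g,a_g\big]=\langle\phi_g,Fu\rangle\quad\text{for all }u .$$
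It satisfies $\|Fu\|\le R\sup_{x,a}|\langle u,\phi(x,a)\rangle|$ and $\sigma_{\ell+1}(F)\le K^{-2}$.

*Proof.* We first show that, for any map $\psi$ from $\mathcal S$ to the unit ball, the operator $u\mapsto w_h(\langle\psi,u\rangle)$ has Hilbert–Schmidt norm at most $2R$. This is the little Grothendieck inequality, and we recall its proof.

Let $f_1,\dots,f_n$ be simple functions on a common partition $(S_m)$, with $\sum_if_i^2\le1$. Put $\mu_m=w_h(\mathbf 1_{S_m})$ and $y_i=w_h(f_i)$. Applying Definition 2.1 to sign patterns gives $\sum_m|\langle v,\mu_m\rangle|\le R\|v\|$ for all $v$. With independent standard Gaussians $\xi_i$,
$$\sum_i\|y_i\|^2\le\sum_m\Big(\sum_i\langle y_i,\mu_m\rangle^2\Big)^{1/2}=\sqrt{\tfrac\pi2}\;\mathbb E\sum_m\Big|\Big\langle\sum_i\xi_iy_i,\mu_m\Big\rangle\Big|\le2R\Big(\sum_i\|y_i\|^2\Big)^{1/2}.$$
Uniform approximation extends this to the coordinates of $\psi$ in an orthonormal basis, which proves the claim.

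Now let $F$ be the product of these operators for $h=g,\dots,g+j-1$. Take $\psi(x)=\frac1A\sum_a\phi(x,a)$, except in the last factor, where each $\phi$ is multiplied by $\chi(\phi)$. The identity follows from the tower property. The vector $Fu$ is $w_g$ applied to a conditional expectation of $\chi\langle u,\phi_{g+j}\rangle$, which gives the norm bound.

Each factor has $\sigma_{\ell/j+1}\le2R/\sqrt{\ell/j}\le K^{-2/j}$. The inequality $\sigma_{m+n+1}(ST)\le\sigma_{m+1}(S)\,\sigma_{n+1}(T)$ finishes the proof. ∎

### C.2 Reduced-Rank Regression

The next lemma gives an error that is small when the target has small mean. This property keeps the exploration cost near $\sqrt{dK}$.

**Lemma C.2.** Let $(\phi,\phi')$ be a pair of thin random vectors. Let $\mathcal U$ be a set of vectors $u$ with $\|u\|\le R$ and $\langle u,\phi'\rangle\in[0,1]$. Suppose that for every indicator $\chi$ there is an operator $F$ with

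- $\mathbb E[\chi(\phi')\langle u,\phi'\rangle\mid\phi]=\langle\phi,Fu\rangle$ for all $u$;
- $\|Fu\|\le R$ for $u\in\mathcal U$;
- $\sigma_{\ell+1}(F)\le K^{-2}$.

Let $\varepsilon\le\gamma$ and $n(\varepsilon)=\iota^6R^2d\gamma^2/\varepsilon^3\le K$. From $n(\varepsilon)$ samples one can compute a linear map $u\mapsto\hat f_u$ of rank at most $\ell\iota$ such that, w.o.p., for all $u\in\mathcal U$,
$$\mathbb E\big|\hat f_u(\phi)-\mathbb E[\langle u,\phi'\rangle\mid\phi]\big|\le\iota\big(\sqrt{\varepsilon y}+\varepsilon\big),\qquad\text{where }y=\mathbb E\langle u,\phi'\rangle .$$

*Proof.* Let $\lambda=\varepsilon^2/R^2$, so that $n(\varepsilon)=\iota^6d_\lambda/\varepsilon$. The assumption $n(\varepsilon)\le K$ implies $\lambda\varepsilon\ge K^{-2}$.

**The estimator.** Run Reweight on $\phi'$ with $W=1$ and $p=\varepsilon$, obtaining $(\omega',\Lambda')$. Put $\chi=\mathbf 1\{\omega'=1\}$ and $v=\chi\Lambda'^{-1/2}\phi'$. By Lemma 4.2 and (2.1),
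$$\mathbb Evv^\top\preceq2I,\qquad\mathbb E\|v\|^2\le4d_\lambda,\qquad\|v\|^2\le4\iota d_\lambda/\varepsilon .$$

Let $p$ range over $1,\frac12,\frac14,\dots$, down to the first value that is at most $\varepsilon$. For each $p$, run Reweight on $\phi$ with $W=\|v\|^2/(4d_\lambda)$ and with $\varepsilon/\iota$ in place of $\varepsilon$. Let $\omega_p$ be the resulting weight and $G$ the operator of Lemma 4.2. From $\lceil\iota^5d_\lambda/\varepsilon\rceil$ fresh samples, form
$$\hat G=\hat{\mathbb E}[\omega_p\phi\phi^\top]+\lambda I,\qquad\hat X=\hat{\mathbb E}[\omega_p\phi v^\top],\qquad\hat w_p(u)=\hat G^{-1/2}\big[\hat G^{-1/2}\hat X\big]_\ell\,\Lambda'^{1/2}u .$$
Here $[\cdot]_\ell$ is the best rank-$\ell$ approximation.

Set $\hat f_u(\phi)=\langle\phi,\hat w_p(u)\rangle$ for the largest $p$ with $\omega_p(\phi)=1$, and $\hat f_u(\phi)=0$ if there is none. There are $O(\log K)$ values of $p$, which gives the stated rank and sample size.

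**Error at one scale.** Let $X=\mathbb E[\omega_p\phi v^\top]$, $z=\omega_pG^{-1/2}\phi$ and $\eta=\frac14\sqrt{\varepsilon/p}<\frac12$. Lemma 4.2(b) and (d) give
$$\mathbb E\|z\|^2vv^\top\preceq\frac{6\iota d_\lambda}pI,\qquad\mathbb E\|v\|^2zz^\top\preceq\frac{4\iota^2d_\lambda}pI,\qquad\|z\|\|v\|\le\frac{4\iota d_\lambda}{\sqrt{p\varepsilon}} .$$
Apply Lemma D.1 to the pair $(z,v)$, and to the vector $\sqrt{\omega_p}G^{-1/2}\phi$ paired with itself. W.o.p.,
$$\|G^{-1/2}(\hat X-X)\|\le\eta,\qquad\|G^{-1/2}(\hat G-G)G^{-1/2}\|\le\eta .$$

Since $X=(G-\lambda I)F\Lambda'^{-1/2}$, we have $\sigma_{\ell+1}(G^{-1/2}X)\le K^{-2}/\sqrt\lambda\le\sqrt\varepsilon$. Hence $\sigma_{\ell+1}(\hat G^{-1/2}\hat X)=O(\eta)$.

For $u\in\mathcal U$, let $w=Fu$ and $\tilde u=\Lambda'^{1/2}u$. Both $\langle u,\phi'\rangle$ and $\langle w,\phi\rangle$ lie in $[0,1]$ and have mean at most $y$. Thus $\|\tilde u\|$ and $\|w\|_G$ are $O(\sqrt y+\varepsilon)$. In the identity
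$$\hat Gw-\hat X\tilde u=(\hat G-G)w-(\hat X-X)\tilde u+\lambda w,$$
the right side has $G^{-1}$-norm $O(\eta\sqrt y+\varepsilon)$. Truncating to rank $\ell$ adds $O(\eta\|\tilde u\|)$. Therefore
$$\|\hat w_p(u)-w\|_G=O\big(\sqrt{\varepsilon y/p}+\varepsilon\big).$$

**Summing over scales.** The points assigned to $p$ have mass at most $2p$ and weight $\omega_p=1$. By the Cauchy–Schwarz inequality, they contribute $O(\sqrt{\varepsilon y}+\varepsilon)$ to $\mathbb E|\hat f_u-\langle w,\phi\rangle|$. Unassigned points contribute at most $\varepsilon$. Removing $\chi$ from the target changes it by at most $\varepsilon$ in $L^1$. ∎

### C.3 The Procedure

If $H\le j+1$, Cover returns the uniform policy, which is an $(A^{j+1},\gamma)$-cover. Otherwise, set
$$T=\lceil4H\ell\iota\rceil,\qquad\kappa=3A^{j+1}H^2T^2,\qquad C_0=4A^{j+1}H^2\kappa T,$$
$$\varepsilon=\frac{\gamma}{4A^jHC_0^2\iota^2},\qquad\varepsilon_1=\frac{\varepsilon^2}{25H^2C_0^2\iota^2\gamma},\qquad m=\lceil1/\varepsilon\rceil .$$

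> **Algorithm 3: Cover**
>
> Let $\mu^0$ be the uniform policy. For $t=1,\dots,T$:
>
> 1. Let $\rho^t$ be the uniform mixture of $(\mu^\tau)^{[g]}$ over $0\le\tau<t$ and $0\le g<H$.
> 2. For each $g\in[H-j-1]$:
>    - *Predict.* Apply Lemma C.2 with accuracy $\varepsilon$ to $(\phi_g,\phi_{g+j})$ under $(\rho^t)^{[g]}$. Let $\mathcal V_g$ be the range of $u\mapsto\hat f_u$, viewed as a space of functions on $\mathcal S\times\mathcal A$.
>    - *Score.* Draw $z_1,\dots,z_m$ from the law of $(x_g,a_g)$ under $\rho^t$. With $0/0=0$, define
>    $$s_g(z)=\sup_{v\in\mathcal V_g}\frac{|v(z)|}{|v(z)|+\sum_{i\le m}|v(z_i)|}\in[0,1].$$
>    - *Plan.* Let $\hat\pi^g$ be greedy for $s_g$ at step $g$ and uniform afterwards. For $h=g-1,\dots,1$, follow $\rho^t$ through step $h$ and $\hat\pi^g$ afterwards. Apply Lemma C.2 with accuracy $\varepsilon_1$ to $\phi_h$ and the scalar $s_g(x_g,a_g)$, with $u=1$. Make $\hat\pi^g$ greedy for the result at step $h$.
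> 3. Let $\mu^t$ be the uniform mixture of the policies $\hat\pi^g$.
>
> Return $\rho^T$.

In the prediction step, Lemma C.1 supplies the hypotheses of Lemma C.2, with $\mathcal U=\{w_{g+j}(V):0\le V\le1\}$. In the planning step they follow from Definition 2.1, and $F$ has rank at most one. Each value $s_g(z)$ is computed by a linear program.

The number of episodes is $O\big(TH^2(n(\varepsilon_1)+m)\big)$. Since $\varepsilon_1\ge\gamma/\Xi^{O(1)}$, this is at most $\Xi^{O(1)}d/\gamma=\Xi^{O(1)}\sqrt{dK}$.

Write $\rho_h$ for the law at step $h$ under $\rho=\rho^t$. Every switching time has probability $1/H$, so
$$\text{law of }\rho^{[g]}\le H\cdot\text{law of }\rho,\qquad\rho_h(dx,a)\ge\frac{\rho_h(dx)}{AH}.\tag{C.1}$$
The second inequality follows from the first with $g=h-1$.

**Lemma C.3.** W.o.p. there is a round $t$ in which, with $\rho=\rho^t$, the following hold for every $g\in[H-j-1]$:

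- (i) $\mathbb E_\rho s_g\le T\varepsilon$;
- (ii) $\sum_i|v(z_i)|\le Tm\,\mathbb E_\rho|v(x_g,a_g)|$ for all $v\in\mathcal V_g$;
- (iii) $\mathbb E_{\hat\pi^g}s_g\le(\kappa-1)\varepsilon$.

*Proof.* **Many rounds satisfy (i) and (ii).** We have $\dim\mathcal V_g\le T/(4H)$. Apply Lemma D.4 to the counting measure on $m+1$ independent points. By exchangeability, the expectation of $\mathbb E_\rho s_g$ over $z_1,\dots,z_m$ is at most $T\varepsilon/(4H)$.

Next apply Lemma D.4 to $\rho_g$, obtaining an envelope $s^*$. Then $\sum_i|v(z_i)|\le\mathbb E_\rho|v|\cdot\sum_is^*(z_i)$, and the last sum has mean at most $Tm/(4H)$.

By Markov's inequality and a union bound over $g$, each round satisfies (i) and (ii) with conditional probability at least $1/2$. By Azuma's inequality, w.o.p. at least $T/4$ rounds do.

**Few rounds find new directions.** For $g\in[H-j-1]$, let
$$b_g^\tau=\mathbb E_{(\mu^\tau)^{[g]}}[\phi_{g+j}],\qquad S_g^t=I+K^2\sum_{\tau<t}b_g^\tau(b_g^\tau)^\top .$$
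Lemma C.1 with $\chi=1$ gives $b_g^\tau=F^*\mathbb E_{\mu^\tau}[\phi_g]$. So all these vectors lie within $K^{-2}$ of one subspace of dimension $\ell$. Hence
$$\log\det S_g^{T+1}\le\ell\log\big(1+K^2(T+1)\big)+(T+1)K^{-2}=O(\ell\log K).$$
The determinant at least doubles whenever $K\|b_g^t\|_{(S_g^t)^{-1}}>1$. This happens for some $g$ in only $O(H\ell\log K)<T/4$ rounds. Choose a round $t$ in which it happens for no $g$ and in which (i) and (ii) hold.

**That round satisfies (iii).** By the Cauchy–Schwarz inequality, for all $g$ and $u$,
$$\langle b_g^t,u\rangle\le\frac{\|u\|}K+\sum_{\tau<t}|\langle b_g^\tau,u\rangle| .$$
Let $f:\mathcal S\times\mathcal A\to[0,1]$ and $h=g+j+1$, and take $u=w_{h-1}\big(\frac1A\sum_af(\cdot,a)\big)$. Then $\langle b_g^\tau,u\rangle=\mathbb E_{(\mu^\tau)^{[g]}}f(x_h,a_h)$. Replacing $j+1$ actions by uniform ones loses a factor of at most $A^{j+1}$. Therefore
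$$\mathbb E_{\mu^t}f(x_h,a_h)\le A^{j+1}\big(TH\,\mathbb E_\rho f(x_h,a_h)+R/K\big).$$
This also holds for $h\le j+1$, because $\rho$ plays the uniform policy with probability at least $1/H$. It thus holds at every step.

Apply it to $s_g$ at step $g$. Using (i), $R\le T$, $\varepsilon\ge1/K$ and $\mathbb E_{\hat\pi^g}s_g\le H\,\mathbb E_{\mu^t}s_g$, we obtain
$$\mathbb E_{\hat\pi^g}s_g\le2A^{j+1}H^2T^2\varepsilon\le(\kappa-1)\varepsilon .\qquad∎$$

### C.4 Proof of Lemma 4.1

Work on the event that every application of Lemma C.2 succeeds. Fix the round $t$ of Lemma C.3, and let $\rho=\rho^t$. We show that $\rho$ is a $(C_0,\gamma)$-cover. Since $\rho^t\le T\rho^T$, the output is then a $(TC_0,\gamma)$-cover.

For a policy $\pi$, define sub-probability measures on states as follows. Let $\nu_1$ be the point mass at $x_1$, and put
$$\bar\nu_h=\nu_h\wedge\frac{C_0}{AH}\rho_h .$$
Let $\nu_{h+1}$ be the image of $\bar\nu_h$ after one step of $\pi$. Let $\delta_h$ be the mass of $\nu_h-\bar\nu_h$.

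By (C.1), every $f\ge0$ satisfies
$$\int\max_af(x,a)\,\bar\nu_h(dx)\le C_0\,\mathbb E_\rho f(x_h,a_h).\tag{C.2}$$
The law of $x_h$ under $\pi$ exceeds $\bar\nu_h$ by a nonnegative measure of mass $\sum_{h'\le h}\delta_{h'}$. It therefore suffices to prove that $\delta_h\le\gamma/H$ for all $\pi$ and $h$.

We use induction on $h$. For $h\le j+1$ we have $\nu_h\le A^jH\rho_h$, so $\delta_h=0$. Now let $h=g+j+1$ with $g\ge1$, and assume the claim at all earlier steps. Write $\bar{\mathbb E}$ for integration against $\bar\nu_g(dx)\,\pi_g(a\mid x)$.

**Step 1: the truncated policy collects little intrinsic reward.** By the induction hypothesis and Lemma C.3(i), every policy or mixture has
$$\mathbb E\,s_g(x_g,a_g)\le C_0T\varepsilon+\gamma\le2\gamma .$$
So each planning regression has $L^1$ error at most $\eta_1=\iota(\sqrt{2\gamma\varepsilon_1}+\varepsilon_1)$ under $\rho$.

Let $V_{h'}\ge0$ be the true value function of $\hat\pi^g$ for the reward $s_g$. At any state, a greedy choice loses at most twice the largest estimation error over the actions. By (C.2), for $h'<g$,
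$$\bar\nu_{h'+1}(V_{h'+1})\le\nu_{h'+1}(V_{h'+1})\le\bar\nu_{h'}(V_{h'})+2C_0\eta_1 .$$
Also $\bar{\mathbb E}s_g\le\bar\nu_g(V_g)$. The choice of $\varepsilon_1$ gives $2HC_0\eta_1\le\varepsilon$. With Lemma C.3(iii),
$$\bar{\mathbb E}s_g\le\mathbb E_{\hat\pi^g}s_g+\varepsilon\le\kappa\varepsilon .\tag{C.3}$$

**Step 2: little intrinsic reward implies coverage.** Fix a set $U\subseteq\mathcal S$. Let $f(x,a)$ be the probability that $x_h\in U$, starting from $(x,a)$ at step $g$ and acting uniformly afterwards. This is the regression target for $u=w_{h-1}(\mathbf 1_U)$. We have $\nu_h(U)\le A^j\,\bar{\mathbb E}f$, and (C.1) gives
$$y:=\mathbb E_\rho f(x_g,a_g)\le H\rho_h(U).$$

By Lemma C.2, the function $v=\hat f_u\in\mathcal V_g$ satisfies $\eta:=\mathbb E_\rho|f-v|\le\iota(\sqrt{\varepsilon y}+\varepsilon)$. The definition of $s_g$ implies $\min\{1,|v|\}\le s_g\,(1+\sum_i|v(z_i)|)$. Since $f\le1$, Lemma C.3(ii) gives, pointwise,
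$$f\le s_g\Big(1+\frac{2T}{\varepsilon}(y+\eta)\Big)+|f-v| .$$
Integrate this inequality using (C.2) and (C.3). Since $2\kappa T\le C_0$ and $2C_0\iota\sqrt{\varepsilon y}\le y+C_0^2\iota^2\varepsilon$,
$$\bar{\mathbb E}f\le\kappa\varepsilon+2\kappa T(y+\eta)+C_0\eta\le(2\kappa T+1)\,y+4C_0^2\iota^2\varepsilon .$$
Multiplying by $A^j$ and substituting the parameters gives
$$\nu_h(U)\le\frac{C_0}{AH}\rho_h(U)+\frac\gamma H .$$
As $U$ was arbitrary, $\delta_h\le\gamma/H$. This completes the induction. ∎

## D Auxiliary Lemmas

**Lemma D.1 (Matrix Bernstein).** Let $(z,v)$ be random vectors in separable Hilbert spaces. Suppose that $\|z\|\|v\|\le L$, $\mathbb E\|v\|^2zz^\top\preceq\sigma^2I$ and $\mathbb E\|z\|^2vv^\top\preceq\sigma^2I$. For $n$ i.i.d. samples, with probability $1-O(n)e^{-\iota}$,
$$\|\hat{\mathbb E}zv^\top-\mathbb Ezv^\top\|=O\big(\sqrt{\sigma^2\iota/n}+L\iota/n\big).$$

*Proof.* This is Theorem 7.3.1 of Tropp (2015), whose dimension factor is the trace of a variance bound divided by its norm. Both variance operators have trace at most $L^2$. Enlarge the variance bound in one direction so that its norm is $\max\{\sigma^2,L^2/n\}$. The factor becomes $O(n)$, and the deviation changes only by a constant. The Hilbert space case follows by taking increasing finite-dimensional projections. ∎

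**Lemma D.2 (Scalar concentration).** We use the following standard inequalities.

- (i) *Freedman.* An average of $n$ martingale differences, bounded by $L$ and with conditional variances at most $\sigma^2$, has absolute value $O(\sqrt{\sigma^2\iota/n}+L\iota/n)$ with probability $1-2e^{-\iota}$.
- (ii) *Chernoff.* For $n$ i.i.d. copies of $X\in[0,1]$, we have $\mathbb EX\le2\hat{\mathbb E}X+O(t/n)$ with probability $1-e^{-t}$.
- (iii) *Hoeffding's supermartingale bound.* Let $X_t$ be adapted, with $|X_t|\le b_t$ for predictable $b_t$, and fix $\beta>0$. With probability $1-2e^{-\iota}$,
$$\Big|\sum_t\big(X_t-\mathbb E[X_t\mid\text{past}]\big)\Big|\le\frac\beta2\sum_tb_t^2+\frac\iota\beta .$$

**Lemma D.3 (Exponential weights).** Start from the uniform distribution on $A$ actions, and use step size $\alpha$ on at most $K$ gain vectors with entries in $[-\bar Q,\bar Q]$. The regret to the best action is at most $\alpha^{-1}\log A+\alpha K\bar Q^2/2$.

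*Proof.* Apply Hoeffding's lemma to each increment of the logarithm of the total weight, and telescope. ∎

**Lemma D.4 (Total sensitivity).** Let $\mathcal V$ be a space of $\nu$-integrable functions of dimension at most $n$. There is $s^*\ge0$ with $\int s^*d\nu\le n$ such that, outside a single null set, $|v|\le s^*\|v\|_{L^1(\nu)}$ for all $v\in\mathcal V$.

*Proof.* Work modulo null functions. By Auerbach's lemma, there is a basis $(v_i)$ of unit norm in which every coordinate of $v$ is at most $\|v\|_{L^1(\nu)}$ in absolute value. Take $s^*=\sum_i|v_i|$. ∎
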